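\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Limits of stability of the DPPA]{On the limits of stability of the distributed proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the stability conditions for the distributed proximal point algorithm (DPPA) can be relaxed when the local costs are $L$-smooth, possibly nonconvex, and have an $\alpha$-strongly convex average. First, we show that the existence of a minimizer of the penalized cost does not imply stability. For a symmetric mixing matrix $W$, this criterion becomes valid after the stepsize is divided by a factor of order $(1+\lambda_n(W))^{-1/2}$, and this order is optimal in the worst case. If the penalized cost is convex, the optimal factor is exactly $2$. Second, for every symmetric $W$ and $L\ge4\alpha$, we prove that the worst-case stability threshold is $\min\{(1-\lambda_2(W))/L,\ \alpha/(L^2\Gamma)\}$ up to universal constants, where $\Gamma$ is the normalized $\ell^\infty\to\ell^1$ norm of the pseudoinverse of $I-W$. Without symmetry, the threshold has order $\alpha/(L^2\Gamma)$ once $L/\alpha$ exceeds an explicit network-dependent value. For small stepsizes, $\Gamma$ also determines the worst-case limiting error of the average iterate.
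\end{abstract}

\maketitle

\section{Introduction}

We consider $n\ge2$ agents that cooperate to solve
\begin{equation*}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation*}
where agent $i$ has access to $f_i$ alone. The basic method for this problem is the distributed gradient descent (DGD) of \cite{NO}. Its behavior with a constant stepsize was analyzed in \cite{YLY} for convex costs and in \cite{ZY} for nonconvex costs. Its implicit counterpart, the distributed proximal point algorithm (DPPA), goes back to \cite{MFGP}. Choi \cite{C1} studied the DPPA on the whole space with a constant stepsize, gave two sufficient conditions for stability, and concluded that the DPPA is more stable than the DGD. Our aim is to find the limits of these two conditions and of that conclusion.

With a stepsize $\eta>0$ and weights $w_{ij}\ge0$, the DPPA is
\begin{equation}\label{dppa}
x_i(t+1)=\operatorname*{argmin}_{x\in\R^d}\Big(f_i(x)+\frac1{2\eta}\Big|x-\sum_{j=1}^nw_{ij}x_j(t)\Big|^2\Big),
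\end{equation}
while the DGD is $x_i(t+1)=\sum_jw_{ij}x_j(t)-\eta\nabla f_i(x_i(t))$. We call an algorithm \emph{stable} if its iterates are bounded for every initial point. The following assumptions are those of \cite{C1}, with $f$ normalized as an average.

\begin{ass}
The weight $w_{ij}$, $i\ne j$, is positive exactly on the edges of a connected undirected graph.
\end{ass}
\begin{ass}
The matrix $W=(w_{ij})$ is doubly stochastic and has a positive diagonal.
\end{ass}
\begin{ass}
Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\alpha$-strongly convex with $\alpha>0$.
\end{ass}

The local costs need not be convex, and $W$ need not be symmetric. Throughout we take $\eta<1/L$, so that the subproblems in \eqref{dppa} are strongly convex. We write $x_*$ for the minimizer of $f$ and set
\begin{equation*}
D=\max_i|\nabla f_i(x_*)|,\qquad J=\tfrac1n\one\one^T,\qquad \rho_W=\|W-J\|<1 .
\end{equation*}
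If $W$ is symmetric, its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.

The first condition in \cite[Theorem 1.1]{C1} is that the penalized cost
\begin{equation*}
F_\eta(x)=\frac1n\sum_{i=1}^nf_i(x_i)+\frac1{4\eta n}\sum_{i,j=1}^nw_{ij}|x_i-x_j|^2
\end{equation*}
is bounded below and has a minimizer. The proof given there uses the nonexpansiveness of the local proximal maps, and it is valid for convex $f_i$ and symmetric $W$. We will see that the condition is not sufficient for nonconvex $f_i$. It can be repaired by imposing it at a larger stepsize.

\begin{thm}\label{thm1}
Let Assumptions 1--3 hold, let $W$ be symmetric, and put
\begin{equation*}
\theta_W=1+\frac2\pi\sqrt{\frac{1-\lambda_n}{1+\lambda_n}} .
\end{equation*}
The DPPA with stepsize $\eta<1/L$ is stable under either of the following conditions:
\begin{enumerate}
\item $F_{\theta\eta}$ is bounded below for some $\theta>\theta_W$;
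\item $F_{2\eta}$ is convex.
\end{enumerate}
\end{thm}

Neither the order of $\theta_W$ nor the constant $2$ can be improved.

\begin{thm}\label{thm2}
There are examples of the following two kinds, each satisfying Assumptions 1--3 with a symmetric $W$ and a stepsize $\eta<1/L$.
\begin{enumerate}
\item For every sufficiently large odd $n$: $d=3$, $\theta_W\le n$, and $F_{\theta\eta}$ has a minimizer for all $0<\theta\le n/2500$, but the DPPA with stepsize $\eta$ is unstable.
\item For every $\theta\in[1,2)$: the costs are quadratic, and for all $0<\tau\le\theta\eta$ the function $F_\tau$ is strongly convex and the DGD with stepsize $\tau$ converges, but the DPPA with stepsize $\eta$ has an exponentially growing orbit.
\end{enumerate}
\end{thm}

For quadratic costs and symmetric $W$, stability of the DGD with stepsize $2\eta$ forces $F_{2\eta}$ to be convex, since otherwise its iteration matrix has an eigenvalue larger than one. On such problems, the DPPA with stepsize $\eta<1/L$ is therefore stable whenever the DGD is stable with stepsize $2\eta$, and no smaller factor works. Table \ref{tab1} collects these criteria.

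\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
& Condition on the costs & Stable stepsizes & Reference\\
\hline
DGD & $F_\tau$ strongly convex & $\eta\le\min\{\tau,(1+\lambda_n)/L\}$ & \cite{C2}\\
DPPA & $F_\tau$ convex & $\eta\le\tau/2$ (optimal constant) & This work\\
DPPA & $F_\tau$ bounded below & $\eta<\tau/\theta_W$ (optimal order) & This work\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Criteria based on the penalized cost, under Assumptions 1--3 with symmetric $W$ and $\eta<1/L$.}\label{tab1}
\end{table}

The second condition in \cite[Theorem 1.1]{C1} is a quadratic inequality in $\eta$, which factors to
\begin{equation}\label{old}
\eta<\frac{(1-\rho_W)\alpha}{L(L+\alpha)} .
\end{equation}
Choi and Kim \cite{CK} proved a similar condition for the DGD and showed with two agents that it is nearly sharp. Their example leaves open what happens on any other given network. We define $\eta_*=\eta_*(W,\alpha,L)$ as the largest number in $[0,1/L]$ such that the DPPA is stable for all $\eta<\eta_*$, all dimensions $d$ and all costs satisfying Assumption 3. We define $\eta_*^{\rm DGD}$ in the same way. These thresholds are governed by
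\begin{equation*}
G=\sum_{t=0}^\infty(W^t-J),\qquad \Gamma=\max_{p,q\in[-1,1]^n}\frac1n\,p^TGq,\qquad
\gamma=1-\lambda_2\Big(\frac{W+W^T}2\Big).
\end{equation*}
Here $G$ is the pseudoinverse of $I-W$, and $\Gamma\le1/\gamma\le1/(1-\rho_W)$. The notation $a\asymp b$ means that $a/b$ lies between two positive universal constants.

\begin{thm}\label{thm3}
Let $W$ be symmetric and satisfy Assumptions 1--2, and let $L\ge4\alpha$. Then
\begin{equation*}
\eta_*\asymp\min\Big\{\frac{1-\lambda_2}L,\ \frac\alpha{L^2\Gamma}\Big\},\qquad
\eta_*^{\rm DGD}\asymp\min\Big\{\frac{1-\lambda_2}L,\ \frac\alpha{L^2\Gamma},\ \frac{1+\lambda_n}L\Big\}.
\end{equation*}
\end{thm}

Thus, on this class of costs, the proximal step removes the term $(1+\lambda_n)/L$ and gains at most a constant factor beyond that. The DGD run with $(I+W)/2$ has a threshold of the same order as the DPPA run with $W$.

Our last result does not require symmetry. Let $A_t=|\bar x(t)-x_*|$, where $\bar x(t)=\frac1n\sum_ix_i(t)$.

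\begin{thm}\label{thm4}
Let $W$ satisfy Assumptions 1--2, and put
\begin{equation*}
\eta_0=\min\Big\{\frac{1-\rho_W}L,\ \frac\alpha{L^2\Gamma}\Big\}.
\end{equation*}
\begin{enumerate}
\item If Assumption 3 holds and $\eta\le\eta_0/9$, then the DPPA is stable and
\begin{equation*}
A_t\le R_0\Big(1+\frac{\eta\alpha}2\Big)^{-t/2}+\frac{9\eta L\Gamma D}\alpha ,
\end{equation*}
where $R_0$ depends on the data and on $x(0)$, but not on $t$.
\item If $L\ge2\alpha$, $\eta\le\eta_0/208$ and $D_0>0$, there are quadratic costs on $\R^2$ satisfying Assumption 3 with $D\le D_0$ such that $\lim_tA_t\ge\eta L\Gamma D_0/(16\alpha)$ for every initial point.
\item There is a universal constant $C_0\ge1$ with the following property. If
\begin{equation*}
\frac{C_0\alpha}{L^2\Gamma}\le\eta\le\frac\gamma{4L},
\end{equation*}
there are costs on $\R^3$ satisfying Assumption 3 for which the DPPA has an exponentially growing orbit. The same statement holds for the DGD.
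\end{enumerate}
In particular, $\eta_*\asymp\alpha/(L^2\Gamma)$ whenever $L/\alpha\ge4C_0/((1-\rho_W)\Gamma)$.
\end{thm}

For nonsymmetric $W$ and smaller $L/\alpha$, we do not determine the order of $\eta_*$. Table \ref{tab2} shows three networks on which \eqref{old} underestimates $\eta_*$ by an unbounded factor.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Network & Order of \eqref{old} & Order of $\eta_*$ & Valid for\\
\hline
Two agents, self-weight $\delta\le\frac14$ & $\delta\alpha/L^2$ & $\alpha/L^2$ & $L\ge4\alpha$\\
Clique with a pendant agent & $\alpha/(nL^2)$ & $\min\{1/(nL),\alpha/L^2\}$ & $L\ge4\alpha$\\
Ring with drift & $\alpha/(n^2L^2)$ & $\alpha/(nL^2)$ & $L\ge Cn\alpha$\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{The networks of Section \ref{sec6}. The constant $C$ is universal.}\label{tab2}
\end{table}

The known bounds on the limiting error in \cite{YLY,C1,LM} are proportional to the inverse spectral gap. Closest to parts (1) and (2) of Theorem \ref{thm4} is \cite{VMD}, which expands the bias of the DGD to first order through the pseudoinverse of $I-W$, for symmetric $W$ and strongly convex local costs. A different refinement of the spectral gap, aimed at stochastic noise, appears in \cite{VHJ}. The closest stability result is \cite{C2}, which assumes that the penalized cost is strongly convex. We are not aware of earlier matching bounds for the worst-case threshold on each network.

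Section \ref{sec2} derives two sequential estimates. Section \ref{sec3} proves Theorem \ref{thm1} and the lower bounds in Theorem \ref{thm3}, and Section \ref{sec4} proves parts (1) and (2) of Theorem \ref{thm4}. The divergent examples are constructed in Section \ref{sec5}. Section \ref{sec6} verifies Table \ref{tab2}.

\section{Sequential estimates}\label{sec2}

For families $x=(x_i)$ and $y=(y_i)$ of $n$ vectors in a Euclidean space, we write $\bar x$ for the mean and set
\begin{equation*}
\langle x,y\rangle=\frac1n\sum_ix_i\cdot y_i,\quad \|x\|_2^2=\langle x,x\rangle,\quad \|x\|_1=\frac1n\sum_i|x_i|,\quad\|x\|_\infty=\max_i|x_i| .
\end{equation*}
We put $P=I-J$ and $\Lambda=I-W$, so that $G\Lambda=\Lambda G=P$ and $GJ=JG=0$. We also put
\begin{equation*}
\E_\pm(x)=\langle x,(I\pm W)x\rangle=\frac1{2n}\sum_{i,j}w_{ij}|x_i\pm x_j|^2 .
\end{equation*}
Then $\E_-(x)\ge\gamma\|Px\|_2^2$ and $1-\rho_W\le\gamma\le2$. Let $F(x)=\frac1n\sum_if_i(x_i)$. Its gradient for $\langle\cdot,\cdot\rangle$ is $\nabla F(x)=(\nabla f_i(x_i))_i$, and $F_\eta=F+\frac1{2\eta}\E_-$. Since $\eta L<1$, the update \eqref{dppa} is equivalent to
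\begin{equation}\label{opt}
x(t+1)+\eta\nabla F(x(t+1))=Wx(t).
\end{equation}

We will use Grothendieck's inequality with Krivine's constant \cite{K}, see also \cite{AN}. It states that for any real matrix $(b_{ij})$, the maximum of $\sum b_{ij}\,p_i\cdot q_j$ over vectors $p_i,q_j$ in a Euclidean unit ball is at most $1.79$ times the maximum over scalars $p_i,q_j\in[-1,1]$.

\begin{lem}\label{green}
Let $\sigma=\sqrt{2\Gamma/\gamma}$. For every family $a$ we have $\langle a,Ga\rangle\ge0$ and
\begin{gather*}
\|Ga\|_2\le\gamma^{-1}\|a\|_2,\qquad \|Ga\|_1\le2\Gamma\|a\|_\infty,\\
\|Ga\|_2\le\sigma\|a\|_\infty,\qquad \|Ga\|_1\le\sigma\|a\|_2 .
\end{gather*}
Moreover $\Gamma\le1/\gamma$, and there are $p,q\in[-1,1]^n$ with
\begin{equation}\label{pq}
\bar p=\bar q=0,\qquad\langle p,Gq\rangle=\Gamma/4 .
\end{equation}
\end{lem}

\begin{proof}
We have $\gamma\|Ga\|_2^2\le\E_-(Ga)=\langle a,Ga\rangle$. This gives the positivity, the first bound, and $\Gamma\le1/\gamma$. The second bound is Grothendieck's inequality, and the third follows from $\langle a,Ga\rangle\le2\Gamma\|a\|_\infty^2$. The fourth is the dual of the third for $W^T$, which has the same $\gamma$ and $\Gamma$. To get \eqref{pq}, apply $P/2$ to a maximizing pair in the definition of $\Gamma$.
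\end{proof}

The first estimate views the DPPA as alternating minimization on the bipartite double cover of the network. Such two-step energies are classical for synchronous threshold networks \cite{GO}, and double covers are used for the Jacobi iteration in \cite{RT}.

\begin{prop}\label{cover}
Let $W$ be symmetric, and define
\begin{equation*}
\Phi(x,y)=F(x)+F(y)+\frac1{2\eta n}\sum_{i,j}w_{ij}|x_i-y_j|^2 .
\end{equation*}
Then $x(t+1)$ minimizes $\Phi(x(t),\cdot)$, and $\Phi(x(t),x(t+1))$ is nonincreasing in $t$. For $x=m+u$ and $y=m-u$ we have
\begin{equation}\label{phi}
\Phi(x,y)=F(x)+F(y)+\frac1\eta\big(\E_-(m)+\E_+(u)\big).
\end{equation}
\end{prop}

\begin{proof}
The difference $\sum_iw_{ij}|x_i-y_j|^2-|y_j-(Wx)_j|^2$ does not depend on $y$, which proves the first claim. Since $\Phi$ is symmetric in its arguments,
\begin{equation*}
\Phi(x(t+1),x(t+2))\le\Phi(x(t+1),x(t))=\Phi(x(t),x(t+1)).
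\end{equation*}
Finally, $\frac1n\sum w_{ij}|x_i-y_j|^2=\|x\|_2^2+\|y\|_2^2-2\langle x,Wy\rangle=2\E_-(m)+2\E_+(u)$.
\end{proof}

For the second estimate we follow the usual approach of singular perturbation theory. We compare the disagreement with the value it would reach if the average were frozen. In the rest of this section, Assumptions 1--3 hold, $\eta\le\eta_0/9$ and $\nu=1-\rho_W$. We translate so that $x_*=0$.

\begin{lem}\label{corr}
For each $m\in\R^d$, the equation $\chi=-\eta G\nabla F(\one m+\chi)$ has a unique solution $\chi(m)$. With $N=L|m|+D$, it satisfies
\begin{gather}
\|\chi(m)+\eta G\nabla F(\one m)\|_1\le\frac{4\eta L}\gamma\,\eta\Gamma N,\qquad\|\chi(m)\|_1\le3\eta\Gamma N,\label{chi1}\\
\|\chi(m)-\chi(m')\|_2\le2\eta\sigma L|m-m'| .\label{chi2}
\end{gather}
\end{lem}

\begin{proof}
The right-hand side of the equation is a contraction in $\|\cdot\|_2$ with constant $\eta L/\gamma\le1/9$. Since $\|\nabla F(\one m)\|_\infty\le N$, Lemma \ref{green} gives $\|\chi\|_2\le\eta\sigma N+\|\chi\|_2/9$, so $\|\chi\|_2\le2\eta\sigma N$. Hence
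\begin{equation*}
\|\chi+\eta G\nabla F(\one m)\|_1\le\eta\sigma L\|\chi\|_2\le2\eta^2\sigma^2LN .
\end{equation*}
Together with $\|G\nabla F(\one m)\|_1\le2\Gamma N$, this proves \eqref{chi1}. Changing $m$ to $m'$ with $\chi$ fixed changes $\nabla F(\one m+\chi)$ by at most $L|m-m'|$ in $\|\cdot\|_\infty$. Therefore
\begin{equation*}
\|\chi(m)-\chi(m')\|_2\le\eta\sigma L|m-m'|+\tfrac19\|\chi(m)-\chi(m')\|_2,
\end{equation*}
which gives \eqref{chi2}.
\end{proof}

\begin{prop}\label{seq}
Let $\mu=1-\nu/2$, $z(t)=Px(t)-\chi(\bar x(t))$ and
\begin{equation*}
V_t=f(\bar x(t))-f(x_*)+\mu L\|z(t)\|_2^2 .
\end{equation*}
Then $(1+\eta\alpha/2)V_{t+1}\le V_t+18\eta^3L^2\Gamma^2D^2$ for all $t\ge0$.
\end{prop}

\begin{proof}
Write $m=\bar x(t+1)$ and let $g$ be the mean of $\nabla F(x(t+1))$, so that $m=\bar x(t)-\eta g$. We apply $P$ to \eqref{opt} and subtract the identity
\begin{equation*}
\chi(m)+\eta P\nabla F(\one m+\chi(m))=W\chi(m).
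\end{equation*}
Using \eqref{chi2}, we find
\begin{equation*}
(1-\eta L)\|z(t+1)\|_2\le\rho_W\|Px(t)-\chi(m)\|_2\le\rho_W\big(\|z(t)\|_2+2\eta^2\sigma L|g|\big).
\end{equation*}
We have $\rho_W\le\mu^2\le\mu(1-\eta L)$ and $(\mu a+b)^2\le\mu a^2+b^2/(1-\mu)$. Since $\sigma^2\le2\Gamma/\nu$ and $\eta L\Gamma\le1/9$, it follows that
\begin{equation}\label{zest}
\begin{split}
L\|z(t+1)\|_2^2&\le\mu L\|z(t)\|_2^2+16\eta\,(\eta L\Gamma)\Big(\frac{\eta L}\nu\Big)^2|g|^2\\
&\le\mu L\|z(t)\|_2^2+\frac\eta2|g|^2 .
\end{split}
\end{equation}
Next, the convexity of $f$ gives
\begin{equation}\label{fest}
f(m)-f(\bar x(t))\le-\eta\nabla f(m)\cdot g=\frac\eta2\Big(|g-\nabla f(m)|^2-|\nabla f(m)|^2-|g|^2\Big).
\end{equation}
By \eqref{chi1} and $3\eta L^2\Gamma|m|\le\alpha|m|/3\le|\nabla f(m)|/3$, we have
\begin{equation*}
|g-\nabla f(m)|\le L\|Px(t+1)\|_1\le\tfrac13|\nabla f(m)|+3\eta L\Gamma D+L\|z(t+1)\|_2 .
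\end{equation*}
We square this using $(a+b+c)^2\le4a^2+4b^2+2c^2$, insert it into \eqref{fest}, and add \eqref{zest}. The result is
\begin{equation*}
f(m)-f(x_*)+\frac\eta4|\nabla f(m)|^2+(1-\eta L)L\|z(t+1)\|_2^2\le V_t+18\eta^3L^2\Gamma^2D^2 .
\end{equation*}
The claim follows from $|\nabla f(m)|^2\ge2\alpha(f(m)-f(x_*))$ and
\begin{equation*}
\mu(1+\eta\alpha/2)\le1-\nu/2+\nu/18\le1-\eta L .\qedhere
\end{equation*}
\end{proof}

\section{Boundedness of the sequence}\label{sec3}

In this section $W$ is symmetric. We use the matrix-valued map $\psi(u)=uu^T/|u|$, with $\psi(0)=0$ and the Frobenius norm. It is the known embedding of $\R^d/\{\pm1\}$ with distortion $\sqrt2$ (see \cite{CIM}):
\begin{equation}\label{psi}
\min_\pm|u\pm v|^2\le|\psi(u)-\psi(v)|^2\le2\min_\pm|u\pm v|^2 .
\end{equation}
Indeed, let $c$ be the cosine of the angle between $u$ and $v$. The left term is $(|u|-|v|)^2+2|u||v|(1-|c|)$, and the middle term is $(|u|-|v|)^2+2|u||v|(1-c^2)$. Applying $\psi$ to each member of a family $u$, we get
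\begin{equation}\label{psi2}
\E_-(\psi(u))\le2\E_+(u).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Suppose that (1) holds. We first check that $F_{\theta_W\eta}$ is coercive. It equals $F_{\theta\eta}+c\,\E_-$ with $c>0$, so $\|Px\|_2$ is bounded on each of its sublevel sets. Then $\bar x$ is bounded there too, because
\begin{equation*}
F_{\theta_W\eta}(x)\ge F(x)\ge f(\bar x)-(L|\bar x-x_*|+D)\|Px\|_2-\frac L2\|Px\|_2^2 .
\end{equation*}

Now let $x=m+u$ and $y=m-u$. We use the hyperplane rounding of \cite{GW}: let $\xi$ be a standard Gaussian vector and let $s_i\in\{\pm1\}$ be the sign of $\xi\cdot u_i$. If $\vartheta\in[0,\pi]$ is the angle between $u_i$ and $-u_j$, then $s_i=s_j$ with probability $\vartheta/\pi$. Hence
\begin{equation*}
\begin{split}
\mathbb E|s_iu_i-s_ju_j|^2&=|u_i+u_j|^2+\frac4\pi|u_i||u_j|\,\vartheta\cos\vartheta\\
&\le|u_i+u_j|^2+\frac2\pi|u_i+u_j|\,|u_i-u_j| .
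\end{split}
\end{equation*}
Here we used $\vartheta\cos\vartheta\le\sin\vartheta$ and $2|u_i||u_j|\sin\vartheta=|(u_i+u_j)\wedge(u_i-u_j)|$. The bound is trivial if $u_i$ or $u_j$ vanishes. By the Cauchy--Schwarz inequality, some choice of signs satisfies
\begin{equation*}
\E_-(su)\le\E_+(u)+\frac2\pi\sqrt{\E_+(u)\E_-(u)}\le\theta_W\E_+(u),
\end{equation*}
where $su=(s_iu_i)_i$. Put $z^\pm=m\pm su$. Then $\{z_i^+,z_i^-\}=\{x_i,y_i\}$ for every $i$, and \eqref{phi} gives
\begin{equation*}
F_{\theta_W\eta}(z^+)+F_{\theta_W\eta}(z^-)=F(x)+F(y)+\frac{\E_-(m)+\E_-(su)}{\theta_W\eta}\le\Phi(x,y).
\end{equation*}
Thus $\Phi$ is coercive, and Proposition \ref{cover} gives the stability.

Suppose that (2) holds. We claim that $F+\frac1{2\eta}\E_+$ is convex. Mollifying each $f_i$ preserves the convexity of $F_{2\eta}$, and convexity passes to limits. So we may assume that the $f_i$ are $C^2$. Fix $x$ and let $H$ be the block diagonal matrix with blocks $\nabla^2f_i(x_i)$. Then $\langle v,Hv\rangle+\frac1{2\eta}\E_-(v)\ge0$ for all $v$. Take for $v_i$ the $k$-th column of $\psi(u_i)$ and sum over $k$. Since $\psi(u_i)^2=u_iu_i^T$, the inequality \eqref{psi2} yields
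\begin{equation*}
0\le\langle u,Hu\rangle+\frac1{2\eta}\E_-(\psi(u))\le\langle u,Hu\rangle+\frac1\eta\E_+(u),
\end{equation*}
which proves the claim.

Write $y=x(t+1)$ and $v=x(t)-y$. By \eqref{opt} we have $\eta\nabla F(y)=Wv-\Lambda y$. The claim then gives
\begin{equation*}
\begin{split}
\eta\big(F_\eta(y+v)-F_\eta(y)\big)&\ge\langle Wv-\Lambda y,v\rangle-\tfrac12\E_+(v)+\langle\Lambda y,v\rangle+\tfrac12\E_-(v)=0 .
\end{split}
\end{equation*}
So $F_\eta(x(t))$ is nonincreasing. The convex function $F_\eta=F_{2\eta}+\frac1{4\eta}\E_-$ tends to $+\infty$ along every ray from the origin. For a direction $v$ with $Pv\ne0$ this is due to the term $\E_-$, and for $Pv=0$ it is due to the strong convexity of $f$. Hence $F_\eta$ is coercive, and the iterates are bounded.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm3}]
Let $\eta<\frac1{40}\min\{\gamma/L,\ \alpha/(L^2\Gamma)\}$. We show that $\Phi$ grows quadratically. Affine terms do not affect this property, so we may assume that $f_i(0)=0$ and $\nabla f_i(0)=0$ for all $i$.

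Let $x=m+u$, $y=m-u$ and $\mathcal Q=\E_-(m)+\E_+(u)$. The family $Z_i=(m_i,\psi(u_i))$ satisfies $\E_-(Z)\le2\mathcal Q$ by \eqref{psi2}, so $\|PZ\|_2^2\le2\mathcal Q/\gamma$. For a suitable $b$ with $\|b\|_\infty\le1$, Lemma \ref{green} also gives
\begin{equation*}
\|PZ\|_1=\langle b,PZ\rangle=\langle Gb,\Lambda Z\rangle\le\sqrt{\E_-(Gb)\,\E_-(Z)}\le2\sqrt{\Gamma\mathcal Q}.
\end{equation*}
Choose $k$ minimizing $|Z_k-\bar Z|$, and put $\delta_i=|Z_i-Z_k|\le2|Z_i-\bar Z|$. Then
\begin{equation*}
\|\delta\|_1\le4\sqrt{\Gamma\mathcal Q},\qquad\|\delta\|_2^2\le8\mathcal Q/\gamma .
\end{equation*}
By the left inequality in \eqref{psi}, each pair $\{x_i,y_i\}$ can be ordered as $(x_i',y_i')$ so that
\begin{equation}\label{match}
|x_i'-x_k|^2+|y_i'-y_k|^2\le2\delta_i^2 .
\end{equation}
Let $R^2=|x_k|^2+|y_k|^2$. The smoothness of $f_i$ gives
\begin{equation*}
f_i(x_i)+f_i(y_i)\ge f_i(x_k)+f_i(y_k)-\sqrt2\,LR\,\delta_i-L\delta_i^2 .
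\end{equation*}
Averaging over $i$ and using \eqref{phi}, we obtain
\begin{equation*}
\begin{split}
\Phi(x,y)&\ge\frac\alpha2R^2-4\sqrt2\,LR\sqrt{\Gamma\mathcal Q}-\frac{8L}\gamma\mathcal Q+\frac{\mathcal Q}\eta\\
&\ge\frac\alpha4R^2+\Big(\frac1\eta-\frac{32L^2\Gamma}\alpha-\frac{8L}\gamma\Big)\mathcal Q .
\end{split}
\end{equation*}
The last coefficient is positive, and $\|x\|_2^2+\|y\|_2^2\le2R^2+32\mathcal Q/\gamma$ by \eqref{match}. Thus $\Phi$ grows quadratically, and the DPPA is stable by Proposition \ref{cover}.

The function $F_\eta(x)=\frac12\Phi(x,x)$ is then coercive as well. The DGD is gradient descent with stepsize $\eta$ on $F_\eta$, whose gradient has Lipschitz constant at most $L+(1-\lambda_n)/\eta$. If also $\eta L\le1+\lambda_n$, this constant is at most $2/\eta$. Then $F_\eta$ does not increase along the DGD, which is therefore stable.
\end{proof}

\section{Convergence result}\label{sec4}

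\begin{proof}[Proof of Theorem \ref{thm4}, parts (1) and (2)]
Iterating Proposition \ref{seq} gives
\begin{equation}\label{Vt}
V_t\le\Big(1+\frac{\eta\alpha}2\Big)^{-t}V_0+\frac{36\eta^2L^2\Gamma^2D^2}\alpha .
\end{equation}
Hence $\bar x(t)$ and $z(t)$ are bounded, and so is $x(t)$ by \eqref{chi1}. Since $\alpha A_t^2/2\le V_t$, part (1) holds with $R_0=\sqrt{2V_0/\alpha}$.

For part (2), let $c=1/208$, take $p,q$ from \eqref{pq}, and set
\begin{equation*}
f_i(r,y)=\frac\alpha2(r^2+y^2)+\frac L2p_i\,ry+D_0q_i\,y .
\end{equation*}
Assumption 3 holds, $x_*=0$ and $D\le D_0$. The DPPA is an affine iteration. Its linear part is the DPPA for $D_0=0$, all of whose orbits tend to zero by \eqref{Vt} and \eqref{chi1}. Therefore every orbit converges to the same fixed point $x=(r_i,y_i)_i$.

Let $m=\bar x$. Applying $G$ to \eqref{opt} shows that $Px=\chi(m)$, and part (1) gives $L|m|\le9cD_0$. So $\nabla F(\one m)$ differs from $(0,D_0q)$ by at most $9cD_0$ in $\|\cdot\|_\infty$. By Lemma \ref{green} and \eqref{chi1} with $N\le2D_0$, we get
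\begin{equation*}
\|Py+\eta D_0Gq\|_1\le(18c+8c)\,\eta\Gamma D_0=\eta\Gamma D_0/8 .
\end{equation*}
With \eqref{pq}, this implies $\langle p,y\rangle\le-\eta\Gamma D_0/8$. The gradients have mean zero at a fixed point, so
\begin{equation*}
\alpha\bar r=-\frac L2\langle p,y\rangle\ge\frac{\eta L\Gamma D_0}{16}.\qedhere
\end{equation*}
\end{proof}

\section{Divergence results}\label{sec5}

In the first example each agent has two wells. The wells cannot be chosen consistently around an odd cycle, so a single configuration has to pay for a jump. The DPPA avoids this cost by alternating between the wells.

\begin{proof}[Proof of Theorem \ref{thm2} (1)]
Index the agents by $\mathbb Z/n\mathbb Z$, and let $w_{jj}=n^{-2}$ and $w_{j,j\pm1}=(1-n^{-2})/2$. Then
\begin{equation*}
1+\lambda_n=2n^{-2}+(1-n^{-2})\big(1-\cos(\pi/n)\big)\in[2n^{-2},7n^{-2}],
\end{equation*}
so $\theta_W\le1+2n/\pi\le n$. The unit vectors $u_j=(-1)^j(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$ are $n$-periodic, and they satisfy $Wu=\lambda_nu$ and $|u_j-u_{j+1}|\ge1$. Let $v_j$ be a unit vector orthogonal to $u_j$. Then $\frac1n\sum_jv_jv_j^T=I/2$.

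\emph{The costs.} Let $U(a,b)=\big(\sqrt{(a^2+b^2)/2}-a\big)^2$. This function is positively homogeneous of degree two and smooth off the origin, so $\nabla U$ is $K$-Lipschitz for a universal $K$. With $c=a/\sqrt{a^2+b^2}$ we have
\begin{equation}\label{U}
\partial_a^2U=3-\sqrt2(3c-c^3)\ge3-2\sqrt2>\tfrac16,\qquad U(a,b)\ge\tfrac1{16}(|b|-a)^2 .
\end{equation}
For $a\ge0$ the last bound follows from $\sqrt U=|b^2-a^2|/(2\sqrt{(a^2+b^2)/2}+2a)$. For $a<0$ it follows from $\sqrt U\ge(|a|+|b|)/2$.

Put $M=1+K+12K^2$ and
\begin{equation*}
g_j(a,y)=U(a,u_j\cdot y)+M(v_j\cdot y)^2,\qquad(a,y)\in\R\times\R^2 .
\end{equation*}
Each $g_j$ is $L_0$-smooth with $L_0=K+2M$. Almost everywhere, the second derivative of their average in a direction $(a',y')$ is at least
\begin{equation*}
\tfrac16a'^2-2K|a'||y'|+(M-K)|y'|^2\ge\tfrac1{12}a'^2+|y'|^2 .
\end{equation*}
Let $\eta=1/(2L_0)$ and $L=L_0+1$, and define
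\begin{equation*}
f_j(r,y)=g_j(a,y)-\frac4{\eta n^2}a^2,\qquad\text{where }a=r/\sqrt n .
\end{equation*}
Then $\eta L<1$, and for large $n$ Assumption 3 holds with some $\alpha>0$.

\emph{The penalized cost has a minimizer.} For a family $z_j=(\sqrt n\,a_j,y_j)$, put
\begin{equation*}
\Sigma=\sum_jg_j(a_j,y_j)+\sum_j|z_j-z_{j+1}|^2 .
\end{equation*}
Let $s_j\in\{\pm1\}$ be the sign of $u_j\cdot y_j$. By \eqref{U} we have $|y_j-s_ja_ju_j|\le4\sqrt\Sigma$. We also have $|y_j-y_{j+1}|\le\sqrt\Sigma$, and the Cauchy--Schwarz inequality gives $|a_i-a_j|\le\sqrt\Sigma$ for all $i,j$. Since $n$ is odd, $s_k=s_{k+1}$ for some $k$. For this $k$,
\begin{equation*}
|a_k|\le|a_k(u_k-u_{k+1})|\le|a_ku_k-a_{k+1}u_{k+1}|+\sqrt\Sigma\le10\sqrt\Sigma .
\end{equation*}
Hence $|a_j|\le11\sqrt\Sigma$ for all $j$, and
\begin{equation*}
nF_{\theta\eta}(z)\ge\Big(\min\Big\{1,\frac1{5\theta\eta}\Big\}-\frac{484}{\eta n}\Big)\Sigma .
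\end{equation*}
This is nonnegative if $\theta\le n/2500$ and $n\ge484/\eta$. In that case the origin minimizes $F_{\theta\eta}$.

\emph{The DPPA is unstable.} Let $x_j^\pm=(\sqrt n,\pm u_j)$. Since $g_j(1,\pm u_j)=0$, formula \eqref{phi} gives
\begin{equation*}
\eta\Phi(x^+,x^-)=-8n^{-2}+1+\lambda_n\le-n^{-2}.
\end{equation*}
Start from $x(0)=x^+$. By Proposition \ref{cover}, $\eta\Phi(x(t),x(t+1))\le-n^{-2}$ for all $t$. Let $c_t=\langle x(t+1),Wx(t)\rangle$. The costs are positively homogeneous of degree two, so Euler's identity and \eqref{opt} give $2\eta F(x(t))=c_{t-1}-\|x(t)\|_2^2$ for $t\ge1$. It follows that
\begin{equation*}
c_{t-1}-c_t=2\eta\Phi(x(t),x(t+1))\le-2n^{-2}.
\end{equation*}
Thus $c_t\to\infty$, and the orbit is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2} (2)]
Choose $r\in(0,1)$ and $d>36$ so that $(1+r)(1-\varepsilon)>\theta$, where $\varepsilon=3/\sqrt d$. Index the agents by $s\in\{\pm1\}^d$, and let
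\begin{equation*}
w_{ss'}=\prod_{k=1}^d\frac{1-rs_ks_k'}2,\qquad u_s=\frac s{\sqrt d},\qquad f_s(x)=\frac\varepsilon2|x|^2-\frac12(u_s\cdot x)^2 .
\end{equation*}
The eigenvalues of $W$ are $(-r)^k$ for $0\le k\le d$. So $\gamma=1-r^2$ and $\lambda_n=-r$, and we have $Wu=-ru$. The mean of $u_su_s^T$ is $I/d$, so Assumption 3 holds with $L=1$ and $\alpha=\varepsilon-1/d$. Let $\eta=(1-r^2)/\theta<1$, and let $H$ be the block diagonal matrix of the local Hessians.

For $0<\tau\le\theta\eta=\gamma$ we have
\begin{equation*}
\langle x,Hx\rangle+\frac1\tau\E_-(x)\ge\varepsilon\|x\|_2^2-\Big(\frac{|\bar x|}{\sqrt d}+\|Px\|_2\Big)^2+\|Px\|_2^2\ge\frac{\|x\|_2^2}{\sqrt d}.
\end{equation*}
Thus $F_\tau$ is strongly convex, and the eigenvalues of the symmetric matrix $W-\tau H$ are less than $1$. They are also at least $-r-(1-r^2)/2>-1$, so the DGD converges.

On the other hand, $Hu=-(1-\varepsilon)u$. Therefore
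\begin{equation*}
x(t)=\Big(\frac{-r}{1-\eta(1-\varepsilon)}\Big)^tu
\end{equation*}
solves \eqref{opt}. It grows exponentially because $\eta(1-\varepsilon)>1-r$.
\end{proof}

For a nonsymmetric $W$, most of $\Gamma$ may come from the skew-symmetric part of $G$. To exploit that part, we make the iterates move along logarithmic spirals. Identify $\R^3$ with $\R\times\mathbb C$, keeping the real dot product. For $z=(r,y)$ and $s\in\R$, let
\begin{equation*}
S_sz=e^s(r,e^{\ii s}y),\qquad\Theta(z)=(r,|z|^{-\ii}y),\qquad\Theta(0)=0 .
\end{equation*}
For a real symmetric $3\times3$ matrix $Q$, let $\varphi_Q(z)=\frac12\Theta(z)\cdot Q\Theta(z)$. Below, $C$ denotes universal constants.

\begin{lem}\label{spiral}
The function $\varphi_Q$ is $C\|Q\|$-smooth, and $\nabla\varphi_Q(S_sz)=S_s\nabla\varphi_Q(z)$. For every $z\ne0$ and $e\in\R^3$, there is a symmetric $Q$ with $\nabla\varphi_Q(z)=e$ and $\|Q\|\le2|e|/|z|$.
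\end{lem}

\begin{proof}
We have $\Theta(S_sz)=e^s\Theta(z)$, so $\varphi_Q(S_sz)=e^{2s}\varphi_Q(z)$. Since $e^{-s}S_s$ is a rotation, differentiating once gives the gradient identity. Differentiating twice shows that $\|\nabla^2\varphi_Q\|$ is invariant under $S_s$. Off the origin it is therefore bounded by its maximum on the unit sphere, which is at most $C\|Q\|$. The gradient extends continuously by zero at the origin, so $\varphi_Q$ is $C\|Q\|$-smooth.

Next, $\nabla\varphi_Q(z)=\Theta'(z)^TQ\Theta(z)$. The inverse map $\Theta^{-1}(z)=(r,|z|^{\ii}y)$ has a derivative of norm at most $2$. So the solution $w$ of $\Theta'(z)^Tw=e$ satisfies $|w|\le2|e|$. Take for $Q$ a multiple of a reflection such that $Q\Theta(z)=w$. Its norm is $|w|/|z|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4} (3)]
Let $\varepsilon\in(0,1)$ be a small universal constant, to be fixed below. The constants $C$ do not depend on it. Take $p,q$ from \eqref{pq}, and put
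\begin{equation*}
\ell=\varepsilon L,\quad\beta=\eta\ell^2\Gamma,\quad a=\ell(p+\ii q),\quad y=-\eta Ga,\quad x_j=(1,y_j).
\end{equation*}
Then $\Lambda x=(0,-\eta a)$. From $\eta\ell\le\varepsilon\gamma/4$ and Lemma \ref{green} we get
\begin{equation}\label{small}
\beta\le\varepsilon\ell,\qquad\ell\|y\|_2^2\le4\beta\,\eta\ell/\gamma\le\varepsilon\beta,\qquad\|y\|_1\le\|y\|_2\le\varepsilon .
\end{equation}

\emph{Step 1: an approximate equilibrium.} Let $k_j=-a_j\cdot((1-\ii)y_j)$. Then $|k_j|\le2\ell|y_j|$. Expanding the dot product and using Lemma \ref{green}, we find that the mean of the $k_j$ is
\begin{equation*}
\bar k=\eta\ell^2\big(\langle p-q,G(p-q)\rangle+2\langle p,Gq\rangle\big)\ge\beta/2 .
\end{equation*}
Let $h_j=k_j$ if $|y_j|\le1$, and $h_j=0$ otherwise. Then $|h_j|\le2\ell$, and \eqref{small} gives
\begin{equation*}
\bar h\ge\bar k-2\ell\|y\|_2^2\ge(\tfrac12-2\varepsilon)\beta .
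\end{equation*}
For $z=(r,\zeta)\in\R\times\mathbb C$, define
\begin{equation*}
f_j^0(z)=\frac{h_j}2r^2+\frac\beta2|\zeta|^2+r\,a_j\cdot\big(|z|^{-\ii}\zeta\big).
\end{equation*}
Each $f_j^0$ has the form $\varphi_Q$ with $\|Q\|\le C\ell$. Since $\sum_ja_j=0$, their average is $\frac12\bar hr^2+\frac12\beta|\zeta|^2$.

For $r>0$, the smooth function $(|z|^{-\ii}-r^{-\ii})\zeta$ vanishes to third order at $\zeta=0$. Hence, if $|y_j|\le1$,
\begin{equation*}
\big|\nabla f_j^0(x_j)-(h_j-k_j,\ a_j+\beta y_j)\big|\le C\ell|y_j|^2 ,
\end{equation*}
and here $h_j-k_j=0$. If $|y_j|>1$, we use only $|\nabla f_j^0(x_j)|\le C\ell|x_j|$. In both cases, the residual $e_j=\nabla f_j^0(x_j)-(0,a_j)$ satisfies
\begin{equation*}
|e_j|/|x_j|\le C\ell\min\{1,|y_j|^2\}+\beta\min\{1,|y_j|\}.
\end{equation*}
By \eqref{small}, it follows that
\begin{equation}\label{res}
\max_j\frac{|e_j|}{|x_j|}\le C\ell,\qquad\frac1n\sum_j\frac{|e_j|}{|x_j|}\le C\varepsilon\beta .
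\end{equation}

\emph{Step 2: an exact orbit.} For $s>0$, let $b^s=(S_{-s}Wx-x)/\eta$, where $S_{-s}$ acts on each agent's vector. As $s\to0$, we have $b^s\to-\Lambda x/\eta=(0,a)$. Fix $s>0$ so small that \eqref{res} holds, with a larger $C$, for $e_j^s=\nabla f_j^0(x_j)-b_j^s$. By Lemma \ref{spiral}, choose $Q_j$ with $\nabla\varphi_{Q_j}(x_j)=e_j^s$ and $\|Q_j\|\le2|e_j^s|/|x_j|$. Set
\begin{equation*}
f_j=f_j^0-\varphi_{Q_j}.
\end{equation*}
By \eqref{res}, each $f_j$ is $C\varepsilon L$-smooth, and the average of the $\varphi_{Q_j}$ is $C\varepsilon\beta$-smooth. So $f$ is $(\frac12-C\varepsilon)\beta$-strongly convex. We now fix $\varepsilon$ with $C\varepsilon\le1/4$ and set $C_0=4/\varepsilon^2$. The hypothesis on $\eta$ gives $\beta/4\ge\alpha$, so Assumption 3 holds.

By construction $\nabla F(x)=b^s$. For $x(t)=S_{st}x$, Lemma \ref{spiral} gives
\begin{equation*}
x(t+1)+\eta\nabla F(x(t+1))=S_{s(t+1)}(x+\eta b^s)=S_{st}Wx=Wx(t).
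\end{equation*}
Hence $x(t)$ is an orbit of the DPPA, and $|x_j(t)|\ge e^{st}$ for all $j$. For the DGD, use $b^s=(Wx-S_sx)/\eta$ instead, which has the same limit as $s\to0$.

The final assertion of the theorem follows from parts (1) and (3), since $1-\rho_W\le\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm3}]
We first show that both thresholds are at most $2\gamma/L$. This is trivial if $\gamma\ge1/2$, so let $2\gamma/L<\eta<1/L$. Take an eigenvector $v$ for $\lambda_2$, with its sign chosen so that $T=\{i:v_i>0\}$ has at most $n/2$ elements. Its positive part $v_+\ne0$ satisfies $Wv_+\ge(1-\gamma)v_+$ entrywise.

On $\R$, let $f_i(x)=-Lx^2/4$ for $i\in T$ and $f_i(x)=Lx^2/2$ otherwise. The average has curvature at least $L/4\ge\alpha$. Let $H$ be the diagonal matrix of the curvatures. The DPPA matrix $(I+\eta H)^{-1}W$ has nonnegative entries, and
\begin{equation*}
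(I+\eta H)^{-1}Wv_+\ge\frac{1-\gamma}{1-\eta L/2}\,v_+ .
\end{equation*}
The factor exceeds one, so the DPPA is unstable. The symmetric DGD matrix $W-\eta H$ has Rayleigh quotient at least $1-\gamma+\eta L/2>1$ at $v_+$, so the DGD is unstable too.

If $C_0\alpha/(L^2\Gamma)\le\gamma/(4L)$, both thresholds are at most $C_0\alpha/(L^2\Gamma)$ by Theorem \ref{thm4} (3). Otherwise they are at most $2\gamma/L<8C_0\alpha/(L^2\Gamma)$. Finally, for the identical costs $Lx^2/2$, the DGD is unstable when $\eta L>1+\lambda_n$.
\end{proof}

\section{Examples}\label{sec6}

We evaluate the network constants for Table \ref{tab2}. The entries of the table then follow from Theorems \ref{thm3} and \ref{thm4}. For any nonzero scalar family $v$ with mean zero, the identity $v=G\Lambda v$ gives
\begin{equation}\label{test}
\Gamma\ge\|v\|_1/\|\Lambda v\|_\infty .
\end{equation}
Taking entries $\pm1$, with one zero if $n$ is odd, shows that $\Gamma\ge1/3$ on every network.

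\emph{Two agents.} Let $w_{11}=w_{22}=\delta\le1/4$. Then $1-\rho_W=2\delta$, while $\gamma=2-2\delta$ and $\Gamma=1/\gamma$.

\emph{A clique with a pendant agent.} Let $n\ge4$. Attach one agent to one vertex of a clique of size $n-1$, and give every edge the weight $1/n$. The eigenvalues of $\Lambda$ are $0$, $1/n$, $1-1/n$ and $1$, so $1-\rho_W=\gamma=1/n$. The eigenvalue $1/n$ is simple. Its eigenvector $v$ equals $n-2$ at the pendant agent, $0$ at its neighbor and $-1$ elsewhere. Hence
\begin{equation*}
\frac13\le\Gamma\le n\frac{\|v\|_1^2}{\|v\|_2^2}+\frac n{n-1}\le6 .
\end{equation*}

\emph{A ring with drift.} Let $n\ge3$, $w_{jj}=1/2$, $w_{j,j+1}=1/3$ and $w_{j,j-1}=1/6$. Then $\gamma=\frac12(1-\cos\frac{2\pi}n)$. Since $\|2W-I\|\le1$, we have $W^TW\preceq(W+W^T)/2$. Thus $\rho_W^2\le1-\gamma$, and $1-\rho_W\asymp\gamma\asymp n^{-2}$.

For the increments $\Delta_j=v_{j+1}-v_j$ we have $(\Lambda v)_j=\frac16\Delta_{j-1}-\frac13\Delta_j$, so
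\begin{equation*}
\tfrac16\|\Delta\|_\infty\le\|\Lambda v\|_\infty\le\tfrac12\|\Delta\|_\infty .
\end{equation*}
For $v=Gq$ with $\|q\|_\infty\le1$, the left inequality gives $\|\Delta\|_\infty\le12$, and hence $\Gamma\le6n$. For $v_j=\cos(2\pi j/n)$, the right inequality and \eqref{test} give $\Gamma\ge n/(2\pi)$. Therefore $\Gamma\asymp n$.

\end{document}
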